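# Borrowing strength between two areas breaks the logarithmic barrier in species discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ecological surveys are planned by predicting how many species further sampling will reveal. Without assumptions on the rare species, a sample of size $n$ from one area supports such predictions only when the effort grows by a factor logarithmic in $n$. We show that a second area can raise this limit beyond every power of $\log n$. The abundances in the two areas are linked by a Gaussian copula. The correlation, the number of species and both abundance distributions are unknown, and the distributions are arbitrary outside their upper tails. For upper tails of lognormal or Pareto type and any correlation other than $0$ and $\pm1$, the numbers of new distinct and shared species can be predicted consistently for an effort multiplied by $\exp\{(\log n)^\tau\}$ if and only if $\tau<3/4$. We also find the minimax error, up to a factor $(\log n)^{o(1)}$, for $1/2<\tau\le 3/4$. With independent or perfectly dependent areas, prediction already fails at the factor $(\log n)^2$.

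## 1 Introduction

An ecologist who has surveyed two areas must often decide whether to continue. The decision depends on how many species would be added to each local list, to the combined list and to the list of shared species. These numbers are governed by rare species, about which the samples say little. A joint analysis is attractive because each area might supply information that the other lacks. This paper measures how much further ahead one can predict by exploiting that information.

### 1.1 Prediction from a single area

The problem goes back to Fisher et al. (1943) and Good and Toulmin (1956). Suppose that $n$ individuals have been collected and that $tn$ more are planned. Orlitsky et al. (2016) proved that distribution-free prediction is possible up to $t$ of order $\log n$, and no further. Polyanskiy and Wu (2019) and Eriksson (2026) sharpened the error rates within this range.

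Longer horizons have been reached by prescribing the behaviour of the rare species. This is done through a prior in Lijoi et al. (2007), and through regular variation in Favaro and Naulet (2023) and Eriksson (2026).

### 1.2 Prediction from multiple areas

Yue and Clayton (2012) and Chao et al. (2017) estimate the probability that the next draws reveal a shared species. Raghunathan et al. (2017) extend the Good–Toulmin estimator to several populations with arbitrary dependence, and their horizon is again logarithmic.

Model-based methods include the bivariate Poisson-lognormal model of Engen et al. (2002) and the Bayesian constructions of James et al. (2025) and Stolf et al. (2026). Our starting point is Colombi et al. (2025). Under their Vec-FDP prior, two areas share a finite set of species and have independent Dirichlet proportions. They obtain exact predictions for distinct and shared species, and they find empirically that a poorly sampled area benefits from the other one.

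These models specify both the dependence between areas and the abundance distributions. They therefore leave open whether dependence, by itself, extends the range of valid prediction.

### 1.3 Summary of the contribution

We retain a finite common set of species and model the dependence by a Gaussian copula. We impose no model on the rare species. The central result is that the prediction horizon becomes
$$\exp\{(\log n)^{3/4+o(1)}\}$$
for lognormal or Pareto upper tails, provided that the correlation is not $0$ or $\pm1$. At those three values it is at most $(\log n)^2$, over the same abundance distributions. For gamma upper tails we prove that the horizon still exceeds every power of $\log n$, but we do not determine its exponent.

The second area acts as an instrument for the unobserved abundance in the first. Instruments are used for identification under measurement error by Hu and Schennach (2008), and together with monotonicity by Chetverikov and Wilhelm (2017). Here the instrument is itself seen through Poisson noise and an unknown monotone map, and we need relative accuracy for extremely small abundances. The main new step is a calibration of each area against the abundant species of the other. We extend this calibration to the rare species by Bernstein's (1912) argument for separately analytic functions; see also Siciak (1969). The lower bounds adapt moment matching (see Wu and Yang, 2019) to a parameter set that is not convex.

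Section 2 introduces the model. Section 3 describes what the observed counts determine, and Section 4 gives the results on prediction. Section 5 contains a discussion. All proofs are in the supplementary sections.

## 2 A copula model for two areas

There are $M$ species, and we write $L=\log M$. The species have independent pairs of scores $(Z_{1,i},Z_{2,i})$, each standard bivariate normal with correlation $\rho$. The abundance of species $i$ in area $j$ is
$$\lambda_{j,i}=Q_j(Z_{j,i}),$$
where $Q_j:\mathbb R\to[0,\infty)$ is nondecreasing. Every distribution on $[0,\infty)$ can be represented in this way. Given the abundances, the observed and future counts are independent, with
$$N_{j,i}\sim\operatorname{Poi}(\lambda_{j,i}),\qquad N^+_{j,i}\sim\operatorname{Poi}(t_j\lambda_{j,i}).$$
We drop the index $i$ for a generic species.

With $\rho=0$ and gamma abundances, conditioning on the sample sizes gives the Vec-FDP model with $M$ species. With $\rho=1$ and $Q_1=Q_2$, the two areas form one pooled population. Taking $\log Q_j$ affine gives the Poisson-lognormal model.

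### 2.1 Quantities of interest

The data are the numbers $f_{a,b}$ of species with $(N_1,N_2)=(a,b)$, for $(a,b)\neq(0,0)$. We predict the numbers of new local, global and shared species:
$$K_j^+=\#\{i:N_{j,i}=0<N^+_{j,i}\},$$
$$\mathcal K^+=\#\{i:N_{1,i}+N_{2,i}=0<N^+_{1,i}+N^+_{2,i}\},\qquad \mathcal S^+=K_1^++K_2^+-\mathcal K^+.$$
The letter $U$ stands for any of these four counts. Each is binomial with $M$ trials, so $E|U-EU|\le\sqrt M$. With $\Psi(s_1,s_2)=Ee^{-s_1\lambda_1-s_2\lambda_2}$, we have
$$EK_1^+=M\{\Psi(1,0)-\Psi(1+t_1,0)\},\qquad E\mathcal K^+=M\{\Psi(1,1)-\Psi(1+t_1,1+t_2)\},\tag{1}$$
and a symmetric formula for $EK_2^+$.

### 2.2 The class of populations

Fix $z_*\ge1$, $\mu<\infty$ and a nondecreasing function $\nu:[z_*,\infty)\to(0,\infty)$. Let $\mathcal Q$ consist of the nondecreasing functions $Q\ge0$ such that $EQ(Z)\le\mu$ for a standard normal $Z$, and
$$\sqrt{Q(y)}-\sqrt{Q(z)}\ge\nu(z)(y-z)\qquad(y\ge z\ge z_*).\tag{2}$$
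To exclude trivial cases, we assume that $\mathcal Q$ contains a function $Q^\circ$ equal to $1$ on $(-\infty,z_*]$.

Condition (2) concerns only species with scores above $z_*$, whose proportion may be as small as we like. All other species can have any abundance distribution compatible with the ordering and the mean bound, with atoms, gaps or zeros.

We call $\nu$ *rapid* if $\nu(z)/z^k\to\infty$ for every $k$. Lognormal upper tails and Pareto upper tails with finite mean satisfy (2) with a rapid $\nu$. Gamma upper tails satisfy it with a constant $\nu$. By (2), the probability of observing a given species in a given area is at least some $c_*>0$. Hence the expected sample sizes are of order $M$, and $L$ plays the role of $\log n$.

Fix $0<\rho_-\le\rho_+<1$. Let $\Theta$ be the set of parameters $\vartheta=(M,\rho,Q_1,Q_2)$ with $\rho_-\le|\rho|\le\rho_+$ and $Q_1,Q_2\in\mathcal Q$. Let $\Theta_M$ be the subset with $M$ species. Constants $c,C$ may depend on the fixed quantities above and on the exponents in the statement at hand. Asymptotic statements refer to $M\to\infty$ and are uniform over the parameters.

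## 3 In-sample analysis

Let $\pi_\vartheta=(E_\vartheta f_{a,b})_{(a,b)\ne(0,0)}$ be the expected table of counts. Let $\Delta_j(z)=1-e^{-Q_j(z)}$ be the probability of detecting in area $j$ a species with score $z$. Put
$$J=\lfloor L/(\log L)^3\rfloor\ \text{ if $\nu$ is rapid},\qquad J=\lfloor L^{1/45}\rfloor\ \text{ otherwise}.$$
Primes always refer to a second parameter value $\vartheta'$.

**Theorem 3.1.** *Fix $\kappa,\kappa_1>0$ with $\kappa+\kappa_1<3/4$, and put $\epsilon=J^{-\kappa}$. Let $M$ be large, and let $\vartheta\in\Theta_M$ and $\vartheta'\in\Theta$ satisfy $\|\pi_\vartheta-\pi_{\vartheta'}\|_1\le M^{7/8}$. Then*
$$|M'/M-1|+|\rho'-\rho|\le CJ^{-9}.\tag{3}$$
*Moreover, for $j=1,2$ and $|z|\le\frac12\log J$,*
$$\Delta_j'(z-\epsilon)\le(1+C/J)\,\Delta_j(z+\epsilon)+\exp(-J^{\kappa_1}),\tag{4}$$
*and the same holds with $\Delta_j$ and $\Delta_j'$ exchanged.*

The proof is in Section S2. For rapid $\nu$, the table thus determines detection probabilities as small as $\exp(-L^{\kappa_1})$ in relative terms, for every $\kappa_1<3/4$, up to a vanishing shift of the score.

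The exponent has a simple origin. The scores of $M$ species span a range of order $L^{1/2}$. Suitable weights on the counts in area 2 act on the scores in area 1 like polynomials of degree nearly $L$. Abundant species can be recognised in area 1 and removed, which places the rare species near an endpoint of the remaining range. There, a bounded polynomial of degree $L$ can decay at the exponential rate $L/(L^{1/2})^{1/2}=L^{3/4}$.

## 4 Out-of-sample prediction

### 4.1 Discovering distinct and shared species

For each observed table $f$, choose $\hat\vartheta\in\Theta$ such that
$$\|f-\pi_{\hat\vartheta}\|_1\le\inf_{\vartheta\in\Theta}\|f-\pi_\vartheta\|_1+1,$$
and predict $U$ by $\hat U=E_{\hat\vartheta}U$. One fit serves all four counts and all future efforts. It requires no knowledge of $M$, $\rho$, $Q_1$ or $Q_2$.

**Theorem 4.1.** *If $\nu$ is rapid and $0<\tau<3/4$, then*
$$\sup_{\vartheta\in\Theta_M}\ \sup_{t_1,t_2\le\exp(L^\tau)}\frac{E|\hat U-U|}{M}\le L^{\tau-3/4+o(1)}.$$
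*For arbitrary $\nu$, the left side tends to zero whenever $\tau<1/60$.*

The proof is in Section S3. The error is measured against $M$, which is of the order of the *observed* sample size. It is not divided by the much larger future sample size. For any prior on $\Theta_M$, the posterior median of $U$ minimises the prior average of this loss, so its average error obeys the same bound.

### 4.2 The limits of prediction

For $t_1=t_2=T$ and a fixed $\rho\in[-1,1]$, define
$$\mathcal R_M(T,\rho)=\inf_{\tilde U}\ \sup_{Q_1,Q_2\in\mathcal Q}\frac{E|\tilde U-U|}{M}.$$
The infimum is over all predictors, including those that know $M$ and $\rho$.

**Theorem 4.2.** *Let $\nu$ be arbitrary, $|\rho|<1$ and $\tau>1/2$. For each of the four counts and all large $M$,*
$$\mathcal R_M(\exp(L^\tau),\rho)\ge c\min\{1,L^{\tau-3/4}\}.$$

The proof is in Section S4. Together, the two theorems identify the horizon. For rapid $\nu$ and $0<|\rho|<1$,
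$$\mathcal R_M(\exp(L^\tau),\rho)\to0\quad\Longleftrightarrow\quad\tau<3/4,\tag{5}$$
and this risk equals $L^{\tau-3/4+o(1)}$ for $1/2<\tau\le3/4$.

The next result shows that the gain in (5) comes from the dependence between areas. Condition (2) alone does not produce it.

**Proposition 4.3.** *Let $\nu$ be arbitrary, $\rho\in\{-1,0,1\}$ and $T\ge L^2$. Then $\mathcal R_M(T,\rho)\ge c$ for each of the four counts and all large $M$. The same lower bound holds at every $\rho$ for predictors of $K_1^+$ that use only area 1.*

The proof is in Section S5.

## 5 Discussion

Independence, which underlies the Vec-FDP prior, and perfect dependence, which underlies pooling, both leave the horizon polylogarithmic once the rare species are unrestricted. Every other Gaussian correlation removes this limit. Thus an assumption about how two communities are related can replace an assumption about their rare species.

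The upper bound extends to any fixed number of areas. Suppose that the correlation matrix has eigenvalues bounded away from zero, and that its off-diagonal entries lie between $\rho_-$ and $\rho_+$ in absolute value. Minimise the sum of the pairwise $\ell_1$ distances and apply Theorem 3.1 to every pair. Each overlap count has a mean that is a fixed linear combination of joint Laplace transforms, so Section S3 applies unchanged. Pairwise tables therefore suffice to predict overlaps of every order.

Our results are asymptotic, and we provide neither practical constants nor an efficient algorithm for $\hat\vartheta$. The copula is assumed to be correctly specified. For gamma upper tails we only place the critical exponent between $1/60$ and $3/4$. The exact minimax rate for $\tau\le1/2$ also remains open.

---

# Supplementary material

## S1 Classical tools

Let $\phi$ and $\bar\Phi$ be the standard normal density and tail, and let $W$ be a standard normal variable. Let $\mathbb P_n$ denote the polynomials of degree at most $n$, $\|\cdot\|_I$ the supremum norm on $I$, and $\partial$ differentiation. The *Poisson transform* of a function $H$ on $\{0,1,\dots\}$ is $\tilde H(\lambda)=EH(\operatorname{Poi}(\lambda))$.

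We use the following standard facts (Rivlin, 1969; Ransford, 1995).

- **Markov's inequality.** For $P\in\mathbb P_n$, $\|\partial P\|_I\le2n^2\|P\|_I/|I|$.
- **Bernstein's inequality.** If $P\in\mathbb P_n$ and $\|P\|_{[-1,1]}\le1$, then $|P(u)|\le|u+\sqrt{u^2-1}|^n$ for complex $u$, with the root chosen to make the base at least one. The base is at most $\min(1+2|u|,e^{|u|})$. Cauchy's estimate then gives $|\partial^kP(0)|\le(en)^k$.
- **Jackson's theorem.** An even $2\pi$-periodic function with Lipschitz constant $\Lambda$ is within $C\Lambda/n$ of a cosine polynomial of degree $n$.
- **Chebyshev bounds.** Interpolation at $n+1$ Chebyshev zeros has Lebesgue constant $O(\log n)$. A function bounded by one on $[-1,1]$ has Chebyshev coefficients at most $2$ in modulus. If it is holomorphic and bounded by one in the ellipse with foci $\pm1$ and semi-axis sum $\varrho$, its $k$th coefficient is at most $2\varrho^{-k}$.
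- **Two-constants theorem.** Let a holomorphic function be bounded by $S$ in a bounded domain and by $S_0\le S$ on part of its boundary. Then it is bounded by $S_0^\omega S^{1-\omega}$ at any point where that part has harmonic measure at least $\omega$.

## S2 Proof of Theorem 3.1

### S2.1 Scales

If $\nu$ is rapid, let $w$ be the least integer $w\ge\log J$ with $\nu(w/2)\ge J^{22}$. Otherwise let $w=\log J$. Put $D=J(\log J)^2$ and $\delta=J^{-5}$. In both cases,
$$\log J\le w=J^{o(1)},\qquad D=o(L),\qquad J^{22}\le\nu(w/2)\sqrt L.\tag{S1}$$

A quantity is *negligible*, written $\mathrm{ngl}$, if it is $O(e^{-cD})$. It remains negligible after multiplication by $J^{CJ}$. Note that $J^{CJ}=M^{o(1)}$, and that $M^{-1/8+o(1)}$ is negligible.

Put $\theta=M'/M$. Since $c_*M\le\|\pi_\vartheta\|_1\le M$, and likewise for $\vartheta'$, we have $|\log\theta|\le C$. We use the hypothesis of the theorem in the form
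$$EF(N_1,N_2)=\theta E'F(N_1,N_2)+\mathrm{ngl}\qquad\text{if }F(0,0)=0\text{ and }\|F\|_\infty\le M^{o(1)}.\tag{S2}$$

Write the density of the scores under $\vartheta$ as $\gamma(z)\gamma(y)e^{\beta zy}$, where
$$\beta=\frac{\rho}{1-\rho^2},\qquad\gamma(z)=\big(2\pi\sqrt{1-\rho^2}\big)^{-1/2}e^{-z^2/\{2(1-\rho^2)\}}.$$
Write $\theta$ times their density under $\vartheta'$ as $\gamma'(z)\gamma'(y)e^{\beta'zy}$. Thus $\gamma'$ includes a factor $\sqrt\theta$.

### S2.2 Tests for abundant species

The first lemma lets us treat Poisson noise like Gaussian noise on the scale $\sqrt\lambda$. For other comparisons between these two kinds of noise, see Teh and Polyanskiy (2023).

**Lemma S1.** *For real $\omega$, the function $\cos(\omega\sqrt\lambda)$ is the Poisson transform of a function $c_\omega$ with $|c_\omega|\le2e^{\omega^2}$.*

*Proof.* Take
$$c_\omega(n)=\sum_{k=0}^n\frac{(-\omega^2)^k\,n!}{(2k)!\,(n-k)!}.$$
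Its transform follows from the Poisson factorial moments. If $n<\omega^2$, then $|c_\omega(n)|\le\cosh(\omega\sqrt n)\le e^{\omega^2}$.

In general, $c_\omega(n)$ is the value at $\omega/2$ of the physicists' Hermite polynomial of degree $2n$, normalised to equal one at zero. Hence $u(x)=e^{-x^2/2}c_{2x}(n)$ solves $\partial^2u+(4n+1-x^2)u=0$, with $u(0)=1$ and $\partial u(0)=0$. The expression $(\partial u)^2+(4n+1-x^2)u^2$ has derivative $-2xu^2$, so it is at most $4n+1$. For $n\ge\omega^2$ this gives $u(\omega/2)^2\le2$, which proves the bound. ∎

Put $d=\nu(w/2)\delta^4$ and $\varsigma=d/\sqrt{2D}$. For $x\in[w,4w]$, define
$$\chi_{j,x}(\lambda)=\Pr\Big\{|\sqrt\lambda+\varsigma W|>\sqrt{Q_j(x)}\Big\}.$$
This function is at most $e^{-D}$ when $\sqrt\lambda\le\sqrt{Q_j(x)}-d$. It is at least $1-e^{-D}$ when $\sqrt\lambda\ge\sqrt{Q_j(x)}+d$.

**Lemma S2.** *There are functions $H_{j,x}$ and $F_{j,x}$, vanishing at zero and bounded by $M^{o(1)}$, such that uniformly in $\lambda\ge0$,*
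$$\tilde H_{j,x}(\lambda)=\chi_{j,x}(\lambda)+\mathrm{ngl},\qquad\tilde F_{j,x}(\lambda)=(1-e^{-\lambda})\{1-\chi_{j,x}(\lambda)\}+\mathrm{ngl}.$$

*Proof.* Let $r=\sqrt{Q_j(x)}$. By (2) and the mean bound, $d\le r\le\{\mu/\bar\Phi(4w)\}^{1/2}\le e^{Cw^2}$. Fourier inversion gives
$$1-\chi_{j,x}(\lambda)=\int\cos(\omega\sqrt\lambda)\,\alpha(d\omega),\qquad\alpha(d\omega)=\frac{\sin r\omega}{\pi\omega}e^{-\varsigma^2\omega^2/2}\,d\omega.$$
Multiplication by $e^{-\lambda}=E\cos(\sqrt2W\sqrt\lambda)$ replaces $\alpha$ by its convolution with $N(0,2)$. In absolute value, each of these two measures is dominated by $r/\varsigma\le e^{o(D)}$ times a centred normal law of variance at most $2+\varsigma^{-2}$.

We may therefore restrict the integrals, with negligible error, to
$$\omega^2\le2D(2+\varsigma^{-2})=4D+4D^2/d^2.$$
The right side is $o(L)$ by (S1). Replacing the cosine by $c_\omega$ gives the required transforms and bounds. Finally, the value at zero of each resulting function equals its transform at $\lambda=0$. This value is negligible, and we subtract it. ∎

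Say that a function of $z$ *switches at $u$ within $r$* if, up to a negligible error, it has values in $[0,1]$, equals $0$ for $z<u-r$ and equals $1$ for $z>u+r$. By (2), if $Q\in\mathcal Q$ crosses the level $Q_j(x)$ at a point $u\ge w/2+1$, then $\tilde H_{j,x}\circ Q$ switches at $u$ within $\delta^4$. In particular, $\tilde H_{j,x}\circ Q_j$ switches at $x$ within $\delta^4$.

### S2.3 Richness and correlation

**Lemma S3.** *We have $\log\theta=O(w\delta^2)$ and $\beta'-\beta=O(\delta^2)$. Moreover, $\tilde H_{j,x}\circ Q_j'$ switches at $x$ within $O(\delta^2)$.*

*Proof.* Define $v(x)$ by $\theta\bar\Phi(v(x))=\bar\Phi(x)$. Then $\log\theta=\int_x^{v(x)}\phi/\bar\Phi$. Since $\phi(z)/\bar\Phi(z)\sim z$, we have, uniformly for $x\ge w-1$,
$$v(x)-x=\{1+o(1)\}\frac{\log\theta}{x},\qquad\partial v(x)=1+o(1).\tag{S3}$$

Let $u=\inf\{z:Q_j'(z)\ge Q_j(x)\}$, and apply (S2) to $H_{j,x}(N_j)$. If $u<w/2+1$, we obtain $\bar\Phi(x-\delta^4)\ge\theta\bar\Phi(w/2+2)+\mathrm{ngl}$, which is false. So $\tilde H_{j,x}\circ Q'_j$ switches at $u$ within $\delta^4$, and (S2) gives
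$$\bar\Phi(x+\delta^4)\le\theta\bar\Phi(u-\delta^4)+\mathrm{ngl},\qquad\theta\bar\Phi(u+\delta^4)\le\bar\Phi(x-\delta^4)+\mathrm{ngl}.$$
Negligible terms are much smaller than $\delta^4\phi(5w)$. Hence $u=v(x)+O(\delta^4)$.

Next apply (S2) to $(H_{1,x}-H_{1,x+\delta^2})(N_1)\,(H_{2,y}-H_{2,y+\delta^2})(N_2)$, for $x,y\in\{w,2w,3w\}$. Each side measures a rectangle with sides of order $\delta^2$, whose edges are uncertain by $O(\delta^4)$. The logarithms of the densities have gradient $O(w)$ there. Taking logarithms,
$$\beta xy=\beta'v(x)v(y)+a(x)+a(y)+O(w\delta^2)$$
for some function $a$. Differencing in both variables yields
$$\beta w^2=\beta'\{v(x+w)-v(x)\}\{v(2w)-v(w)\}+O(w\delta^2),\qquad x=w,\,2w.\tag{S4}$$
Subtract these two equations and use $|\beta'|\ge\rho_-$. We get $v(3w)-2v(2w)+v(w)=O(\delta^2)$. By (S3), the left side equals $\{1/3+o(1)\}(\log\theta)/w$. Thus $\log\theta=O(w\delta^2)$ and $v(x)=x+O(\delta^2)$. Equation (S4) now gives the claim about $\beta'$. ∎

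The map $\rho\mapsto\beta$ has derivative at least one, so (3) follows. We also obtain
$$\gamma'(z)/\gamma(z)=\exp\{O(\delta^2(w+z^2))\}.\tag{S5}$$

### S2.4 Calibration

Put $I=[w,3w]$, $I^\circ=[w+2\delta,3w-2\delta]$ and $\langle\zeta\rangle=|\zeta|+w$. For $x\in I^\circ$, let
$$B_{j,x}=\frac{H_{j,x}-H_{j,x+\delta}}{\delta\,\gamma(x)}.$$
After a negligible change, $\tilde B_{j,x}\circ Q_j$ and $\tilde B_{j,x}\circ Q_j'$ are nonnegative and vanish outside $[x-2\delta,x+2\delta]$. Multiply the changed functions by $\gamma(z)\,dz$ and $\gamma'(z)\,dz$, respectively, and call the resulting measures $m_{j,x}$ and $m'_{j,x}$.

Each of these measures is positive, is supported in $[x-2\delta,x+2\delta]$, and has mass $1+O(w\delta)$. We write $m(F)=\int F\,dm$. By (S2),
$$A(x,y):=\iint e^{\beta zu}\,m_{1,x}(dz)\,m_{2,y}(du)=\iint e^{\beta'zu}\,m'_{1,x}(dz)\,m'_{2,y}(du)+\mathrm{ngl}.\tag{S6}$$

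In the next lemma and the following paragraph, $(m_x)$ is any of these four families.

**Lemma S4.** *Let $F$ be entire with $|F(z)|\le J^{CJ}e^{Cw|z|}$, and let $\xi\in\mathbb C$ satisfy $|\xi|\le J$. If $m_x(F)=e^{\xi x}\{1+O(1/J)\}$ for all $x\in I^\circ$, then $F(x)=e^{\xi x}\{1+O(1/J)\}$ on $I$.*

*Proof.* Put $\sigma(z)=F(z)e^{-\xi z}$. It is bounded by $\exp(J^{1+o(1)})$ on $|z|\le12w$. Its Taylor polynomial of degree $J^2$ therefore approximates both $\sigma$ and $\partial\sigma$ within $o(1)$ on $I$. Markov's inequality gives $\|\partial\sigma\|_I\le J^4(\|\sigma\|_I+1)$. Consequently,
$$e^{-\xi x}m_x(F)=\sigma(x)+O(\delta J^4)(\|\sigma\|_I+1).$$
Every point of $I$ is within $2\delta$ of $I^\circ$, and $\delta J^4=1/J$. Hence $\|\sigma-1\|_I\le C(\|\sigma\|_I+1)/J$, which proves the lemma. ∎

Let $x_0,\dots,x_J\in I^\circ$ be the Chebyshev zeros of $I$. For $P\in\mathbb P_J$, Markov's inequality gives $|m_{x_k}(P)-P(x_k)|\le C\delta J^2\|P\|_I$. Since the Lebesgue constant is $O(\log J)$, it follows that $\|P\|_I\le C\log J\,\max_k|m_{x_k}(P)|$. There is thus a basis $\ell_0,\dots,\ell_J$ of $\mathbb P_J$ dual to the functionals $m_{x_k}$. Using Bernstein's inequality for the second bound, it satisfies
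$$\sum_k|\ell_k|\le J\ \text{ on }I,\qquad\sum_k|\ell_k(\eta)|\le J(5\langle\eta\rangle/w)^J\ \text{ on }\mathbb C.\tag{S7}$$
The map $\Pi F=\sum_km_{x_k}(F)\ell_k$ fixes $\mathbb P_J$. Subtracting the Taylor polynomial of degree $J$ from an exponential, and using (S7), gives
$$\big|\Pi[e^{\xi\,\cdot}](\eta)-e^{\xi\eta}\big|\le(C|\xi|\langle\eta\rangle/J)^J\qquad\text{if }|\xi|\langle\eta\rangle\le cJ.\tag{S8}$$

Let $\ell_{2,k},\Pi_2$ correspond to the family $(m_{2,x})$, and let $\ell'_{1,k},\Pi_1'$ correspond to $(m'_{1,x})$. Define the entire functions
$$G_0(\zeta,\eta)=\sum_k\ell_{2,k}(\eta)\,m_{2,x_k}(e^{\beta\zeta\,\cdot}),\qquad G(\zeta,\eta)=\sum_k\ell_{2,k}(\eta)\,m'_{2,x_k}(e^{\beta'\zeta\,\cdot}).$$
They describe the action of the same weights on area 2 under $\vartheta$ and under $\vartheta'$. The weights were designed for $\vartheta$ and can be very large, so a direct perturbation bound for $G$ would be useless. The following lemma is the main step.

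**Lemma S5.** *There is $c_2>0$ such that both $G_0(\zeta,\eta)$ and $G(\zeta,\eta)$ equal $e^{\beta\zeta\eta}\{1+O(1/J)\}$ for all complex $\zeta,\eta$ with $\langle\zeta\rangle\langle\eta\rangle\le c_2J$.*

*Proof.* Choose a small constant $c_1>0$. When $\langle\zeta\rangle\langle\eta\rangle\le c_1J$ and $\xi\in\{\beta\zeta,\beta'\zeta\}$, the error in (S8) is at most $e^{-3J}$, while $|e^{\xi\eta}|\ge e^{-J}$. Since $G_0(\zeta,\eta)=\Pi_2[e^{\beta\zeta\,\cdot}](\eta)$, this proves the claim for $G_0$.

Let $\mathbb D=\{|\eta|\le c_1J/(8w)\}$. We first prove the claim for $G$ on $I\times\mathbb D$ and on $\mathbb D\times I$.

*Step 1: the set $I\times\mathbb D$.* For $\eta\in\mathbb D$ and $x\in I^\circ$, equation (S6) gives
$$m'_{1,x}(G(\cdot,\eta))=m_{1,x}(G_0(\cdot,\eta))+\mathrm{ngl}=e^{\beta x\eta}\{1+O(1/J)\}.$$
The claim on $I\times\mathbb D$ follows from Lemma S4.

*Step 2: the set $\mathbb D\times I$.* Exchange the two areas and the two parameter values by setting
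$$G^*(\zeta,y)=\sum_i\ell'_{1,i}(\zeta)\,m_{1,x_i}(e^{\beta y\,\cdot}).$$
For $\zeta\in\mathbb D$ and $x\in I^\circ$, equations (S6) and (S8), together with Lemma S3, give
$$m_{2,x}(G^*(\zeta,\cdot))=\int\Pi_1'[e^{\beta'u\,\cdot}](\zeta)\,m'_{2,x}(du)+\mathrm{ngl}=e^{\beta\zeta x}\{1+O(1/J)\}.$$
By Lemma S4, $G^*(\zeta,y)=e^{\beta\zeta y}\{1+O(1/J)\}$ on $\mathbb D\times I$.

We now compare $G$ and $G^*$ on this set. By (S6),
$$\Pi_2[G^*(\zeta,\cdot)](y)=\sum_{i,k}\ell'_{1,i}(\zeta)\,\ell_{2,k}(y)\,A(x_i,x_k)=\Pi_1'[G(\cdot,y)](\zeta)+\mathrm{ngl}.$$
Applying (S8) inside the sums that define $G$ and $G^*$, and then (S7), gives
$$|G(\zeta,y)-\Pi_1'[G(\cdot,y)](\zeta)|\le2Je^{-3J},$$
$$|G^*(\zeta,y)-\Pi_2[G^*(\zeta,\cdot)](y)|\le2J(5\langle\zeta\rangle/w)^J(Cw^2/J)^J\le2Je^{-3J}.$$
The last inequality holds if $c_1$ is small enough. Since $|e^{\beta\zeta y}|\ge e^{-J}$, the claim for $G$ follows on $\mathbb D\times I$.

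*Step 3: extension.* We use Bernstein's argument. Expand the entire function $e^{-\beta\zeta\eta}G(\zeta,\eta)-1$ as
$$\sum_{i,k}a_{ik}\,T_i\Big(\frac{\zeta-2w}{w}\Big)T_k\Big(\frac{\eta-2w}{w}\Big),$$
where the $T_i$ are the Chebyshev polynomials. The disc $\mathbb D$ contains the ellipse around $I$ with parameter $\varrho=c_1J/(16w^2)$. Steps 1 and 2 therefore give
$$|a_{ik}|\le CJ^{-1}\varrho^{-\max(i,k)}.$$
The product of the two Chebyshev factors is at most $(25\langle\zeta\rangle\langle\eta\rangle/w^2)^{\max(i,k)}$ in modulus. For $\langle\zeta\rangle\langle\eta\rangle\le c_1J/800$, the series is thus bounded by $CJ^{-1}\sum_n(2n+1)2^{-n}$. Take $c_2=c_1/800$. ∎

### S2.5 Isolating rare species

Fix $|z_0|\le w/2$ and put $R=\sqrt D$. We construct a positive polynomial that concentrates near $z_0$.

Consider the continuous function that equals $7/8$ for $|z-z_0|\le\epsilon/2$, equals $3/8$ for $|z-z_0|\ge\epsilon$, and is linear in between. Under the substitution $z=3w-2R(1-\cos t)$, its Lipschitz constant in $t$ is $O(\sqrt{wR}/\epsilon)$. By Jackson's theorem, there is a polynomial $V$ of degree at most
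$$k_0=\lceil C\sqrt{wR}/\epsilon\rceil=J^{1/4+\kappa+o(1)}$$
such that, on $[3w-4R,3w]$,
$$\tfrac14\le V\le1,\qquad V\ge\tfrac34\ \text{ if }|z-z_0|\le\epsilon/2,\qquad V\le\tfrac12\ \text{ if }|z-z_0|\ge\epsilon.$$
For a small constant $c_3>0$, set
$$p=V^s,\qquad s=\lfloor c_3J/k_0\rfloor=J^{3/4-\kappa-o(1)}.$$

If $z\in[-R,2w]$, the interval with centre $z$ and half-length $\langle z\rangle/3$ lies in $[3w-4R,3w]$. Bernstein's inequality and $V\ge1/4$ then give $|\partial^nV(z)|\le V(z)(12ek_0/\langle z\rangle)^n$ for all $n\ge0$. By Leibniz's rule,
$$|\partial^np(z)|\le p(z)\,(12ec_3J/\langle z\rangle)^n.\tag{S9}$$

Let $\mathcal D$ be the functional that applies $p(\beta^{-1}\partial_\eta)$ and evaluates at $\eta=0$. Define
$$h=\sum_k(\mathcal D\ell_{2,k})B_{2,x_k},\qquad g(z)=\mathcal DG_0(z,\cdot),\qquad g'(z)=\mathcal DG(z,\cdot).$$
Bernstein's inequality and (S7) show that $|\mathcal D\ell_{2,k}|\le J^{CJ}$. Hence $h(0)=0$, $\|h\|_\infty\le M^{o(1)}$ and $\|\tilde h\|_\infty\le J^{CJ}$. For every measurable $\psi$ with $|\psi|\le1$,
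$$E\{\psi(Z_1)h(N_2)\}=\int\psi\gamma g+\mathrm{ngl},\qquad\theta E'\{\psi(Z_1)h(N_2)\}=\int\psi\gamma'g'+\mathrm{ngl}.\tag{S10}$$

We claim that both $g$ and $g'$ are close to $p$ in relative terms. Write $G(z,\eta)=e^{\beta z\eta}\sigma(z,\eta)$. Then
$$g'(z)=\sum_n\beta^{-n}\,\partial^np(z)\,\frac{\partial_\eta^n\sigma(z,0)}{n!}.$$
For $z\in[-R,2w]$, the radius $r=c_2J/(2\langle z\rangle)$ exceeds $w$. Lemma S5 therefore gives $|\sigma(z,\eta)-1|\le C/J$ for $|\eta|\le r$. By Cauchy's estimate and (S9),
$$|g'(z)-p(z)|\le\frac CJ\,p(z)\sum_{n\ge0}\Big(\frac{24ec_3}{c_2|\beta|}\Big)^n.$$
Choose $c_3$ so that the ratio is at most $1/2$. The same argument applies to $g$, and we obtain
$$g=p\{1+O(1/J)\},\qquad g'=p\{1+O(1/J)\}\qquad\text{on }[-R,2w].\tag{S11}$$

Finally, apply (S2) to $F_{1,w}(N_1)h(N_2)$. Put $\psi=\Delta_1(1-\chi_{1,w}\circ Q_1)$ and $\psi'=\Delta'_1(1-\chi_{1,w}\circ Q'_1)$. Both take values in $[0,1]$. By Lemma S3, up to negligible errors they equal $\Delta_1$ and $\Delta_1'$ for $z\le w-1$, and they vanish for $z\ge2w$. Scores below $-R$ contribute negligibly, because $\bar\Phi(R)\le e^{-D/2}$ and $\|\tilde h\|_\infty\le J^{CJ}$.

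Since all the integrands are nonnegative, (S5), (S10) and (S11) yield
$$\int_{-R}^{2w}\psi'\gamma p=\{1+O(1/J)\}\int_{-R}^{2w}\psi\gamma p+\mathrm{ngl}.$$
The integral of $\gamma p$ over $[z_0-\epsilon,z_0+\epsilon]$ is at least $\epsilon e^{-Cw^2}(3/4)^s$. Over the rest of $[-R,2w]$ it is $O(2^{-s})$. Negligible terms are also $O(2^{-s})$, since $s\le J$. By monotonicity of $\Delta_1$ and $\Delta'_1$,
$$\Delta_1'(z_0-\epsilon)\le(1+C/J)\Delta_1(z_0+\epsilon)+C\epsilon^{-1}e^{Cw^2}(2/3)^s,$$
and likewise with $\Delta_1$ and $\Delta_1'$ exchanged. The last term is at most $\exp(-J^{\kappa_1})$, because $\kappa_1<3/4-\kappa$. Exchanging the areas gives the case $j=2$. ∎

## S3 Proof of Theorem 4.1

Each $f_{a,b}$ is binomial. By the Cauchy–Schwarz inequality, the cells with $a,b\le M^{1/4}$ contribute at most $(M^{1/4}+1)\sqrt M$ to $E\|f-\pi_\vartheta\|_1$. By the mean bound, the other cells contribute at most $4\mu M^{3/4}$. Also,
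$$\|\pi_{\hat\vartheta}-\pi_\vartheta\|_1\le2\|f-\pi_\vartheta\|_1+1.$$
So the hypothesis of Theorem 3.1 holds for $\vartheta'=\hat\vartheta$, except with probability $O(M^{-1/8})$. We always have $c_*\hat M\le\|\pi_{\hat\vartheta}\|_1\le6M$. The exceptional event therefore contributes $O(M^{-1/8})$ to the normalised risk.

Put $T=\exp(L^\tau)$. Choose $\kappa_1\in(\tau,3/4)$ if $\nu$ is rapid, and $\kappa_1\in(45\tau,3/4)$ otherwise. Then $(1+T)\exp(-J^{\kappa_1})\le1/J$ for large $M$. Take any $\kappa\in(0,3/4-\kappa_1)$, and put $\epsilon=J^{-\kappa}$.

For $1\le s\le1+T$, the function $u\mapsto1-(1-u)_+^s$ on $[0,\infty)$ is concave, nondecreasing and $s$-Lipschitz, and it vanishes at zero. Apply it to both versions of (4). For $|z|\le\frac12\log J-1$, we find
$$e^{-sQ_j(z+2\epsilon)}-C/J\le e^{-sQ'_j(z)}\le e^{-sQ_j(z-2\epsilon)}+C/J.$$
The remaining values of $z$ have normal probability $O(1/J)$. A function that is monotone with values in $[0,1]$ changes its normal expectation by $O(\epsilon)$ under a shift of $4\epsilon$. Hence
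$$E\big|e^{-sQ_j(W)}-e^{-sQ_j'(W)}\big|\le C\epsilon.$$

The two bivariate normal laws differ by $O(|\rho-\rho'|)$ in total variation. Thus $|\Psi(s_1,s_2)-\Psi'(s_1,s_2)|\le C\epsilon$ for all $s_1,s_2\in\{0\}\cup[1,1+T]$. By (1), (3) and $E|U-EU|\le\sqrt M$, the normalised risk is $O(J^{-\kappa})$.

For rapid $\nu$ we have $J=L^{1-o(1)}$, and $\kappa$ can be taken arbitrarily close to $3/4-\tau$. This proves the stated rate. ∎

## S4 Proof of Theorem 4.2

The auxiliary notation of Section S2 is no longer in force, and polynomials and functionals are now real. We construct two monotone functions $Q,Q'$ that differ substantially on a set of rare species, but whose mixed moments with the score agree to high order.

### S4.1 Prescribing moments of a monotone function

**Lemma S6.** *Let $J\ge2$ and $1\le A\le J$ be integers, and let $I$ be an interval of length at least one. There are a nondecreasing step function $q:I\to[1,2]$ and a number $\Gamma=J^{CA}$, with $C$ absolute, that have the following property.*

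*Suppose that $\Lambda_1,\dots,\Lambda_A$ are linear functionals on $\mathbb P_J$ with $|\Lambda_a(P)|\le\eta\|P\|_I$ and $\eta\le\Gamma^{-3}$. Then some nondecreasing step function $q'$ satisfies $|q'-q|\le\Gamma\eta$ and*
$$\int_I\{(q')^a-q^a\}P=\Lambda_a(P)\qquad(1\le a\le A,\ P\in\mathbb P_J).$$

*Proof.* By rescaling, we may take $I=[0,1]$. Put $n=16J^2$ and $h=1/(nA)$. Divide $I$ into cells of length $h$ with left endpoints $z_{ik}=(iA+k)h$, where $0\le i<n$ and $0\le k<A$. On cell $(i,k)$, set
$$q=1+z_{ik}-kh/2.$$
Successive values of $q$ increase by at least $h/2$.

*The linearised problem.* Let $P_1,\dots,P_A\in\mathbb P_J$ be such that the integral of $\sum_aaq^{a-1}P_a$ over each cell has modulus at most one. We show that
$$\sum_a\|P_a\|_I\le\Gamma_0:=2A^2(6/h)^A.\tag{S12}$$
Put $\bar P_a(z)=h^{-1}\int_z^{z+h}P_a$ and $Y(z,v)=\sum_aav^{a-1}\bar P_a(z)$. For each $k$, the polynomial $z\mapsto Y(z,1+z-kh/2)$ has degree less than $2J$. It is bounded by $1/h$ at the points $z_{ik}$, and every point of $I$ is within $1/n$ of one of them. Markov's inequality shows that it is bounded by $2/h$ on $I$.

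For fixed $z\in I$, the polynomial $Y(z,\cdot)$ is therefore bounded by $2/h$ at $A$ points of $[1/2,2]$ with spacing $h/2$. Lagrange interpolation gives $\|\bar P_a\|_I\le A(6/h)^A$. Markov's inequality also gives $\|P_a\|_I\le2\|\bar P_a\|_I$. This proves (S12).

Let $u$ range over functions that are constant on cells, with the supremum norm. Let $\mathcal Lu$ be the family of functionals $P\mapsto\int aq^{a-1}uP$, for $a\le A$, and measure such a family by the largest norm of its members. Inequality (S12) bounds the adjoint of $\mathcal L$ from below. By duality, every family of norm $t$ equals $\mathcal Lu$ for some $u$ with $\|u\|_\infty\le\Gamma_0t$.

*The nonlinear problem.* Choose $\Gamma=J^{CA}\ge\max(2\Gamma_0,A^23^A,4/h)$. Write the family $P\mapsto\int\{(q+u)^a-q^a\}P$ as $\mathcal Lu+\mathcal Nu$. On the ball $\|u\|_\infty\le\Gamma\eta$, the remainder $\mathcal N$ has Lipschitz constant at most $A^23^A\Gamma\eta\le1/(2\Gamma_0)$.

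Starting from $u_0=0$, solve successively
$$\mathcal L(u_{m+1}-u_m)=\Lambda-\mathcal Lu_m-\mathcal Nu_m,$$
using the preceding bound. For $m\ge1$, the right side equals $\mathcal Nu_{m-1}-\mathcal Nu_m$. By induction, $\|u_{m+1}-u_m\|_\infty\le2^{-m}\Gamma_0\eta$. The limit $u$ solves the required equations and satisfies $\|u\|_\infty\le\Gamma\eta<h/4$. Hence $q'=q+u$ is nondecreasing. ∎

### S4.2 Hiding a set of rare species

Let $T=\exp(L^\tau)$. For a large constant $C_1$ and a small constant $c_0\le1/6$, put
$$R=\sqrt L,\qquad J=\lceil C_1L\rceil,\qquad A=\lceil8L/\log T\rceil,\qquad\epsilon=c_0\min\{1,L^{\tau-3/4}\}.$$
We fix $C_1$ first, as specified in Section S4.3, and then choose $c_0$. Since $\tau>1/2$, we have $J^{CA}=T^{o(1)}$. Define
$$I_-=[-R,-\epsilon],\qquad I_0=[-\epsilon,0],\qquad I_+=[0,1].$$

**Lemma S7.** *If $c_0$ is small enough, there is $b\in(0,1/8]$ such that, for all $P\in\mathbb P_J$,*
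$$\|P\|_{I_0}\le\max\{T^{-b}\|P\|_{I_-},\ T^{1/4}\|P\|_{I_+}\}.$$

*Proof.* Put $S=\|P\|_{[-R,1]}$. Rescale Bernstein's inequality to $[-R,1]$. The logarithm of its base is $|\operatorname{Im}\int_0^z\{(1-u)(u+R)\}^{-1/2}du|$, which is at most $C|z|/\sqrt R$ for $|z|\le1/2$. On the disc $|z|\le3\epsilon$, it follows that
$$|P(z)|\le S\exp(CJ\epsilon/\sqrt R)\le ST^{CC_1c_0}.$$
In this disc slit along $[0,\epsilon]$, the slit has harmonic measure at least an absolute constant $\omega>0$ from every point of $[-\epsilon,0)$. This follows from scale invariance and continuity. The two-constants theorem gives
$$\|P\|_{I_0}\le\|P\|_{I_+}^{\omega}\,(ST^{CC_1c_0})^{1-\omega}.$$
Take $b=\omega/8$. If the lemma fails, normalise $\|P\|_{I_0}=1$. Then $S\le T^b$ and $\|P\|_{I_+}\le T^{-1/4}$, so that $1\le T^{-\omega/8+CC_1c_0}$. This is impossible for small $c_0$. ∎

By Lemma S7 and the Hahn–Banach theorem, there are functionals $\Lambda_\pm$ on $\mathbb P_J$ such that
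$$\int_{I_0}P=\Lambda_-(P)+\Lambda_+(P),\qquad|\Lambda_-(P)|\le T^{-b}\|P\|_{I_-},\qquad|\Lambda_+(P)|\le T^{1/4}\|P\|_{I_+}.$$
Apply Lemma S6 on $I_-$ to the functionals $(4^a-3^a)\Lambda_-$. Apply it on $I_+$ to the functionals $(4^a-3^a)T^{-a/2}\Lambda_+$. All these have norm at most $4^AT^{-b}=T^{-b+o(1)}$. We obtain monotone functions $q_\pm,q'_\pm$ with $|q_\pm'-q_\pm|\le T^{-b/2}$.

Define $Q$ and $Q'$ as follows, taking each interval closed on the left and open on the right.

| | $z<-R$ | $I_-$ | $I_0$ | $I_+$ | $z\ge1$ |
|---|---|---|---|---|---|
| $Q$ | $1/(2T)$ | $q_-/T$ | $4/T$ | $q_+/\sqrt T$ | $Q^\circ$ |
| $Q'$ | $1/(2T)$ | $q'_-/T$ | $3/T$ | $q'_+/\sqrt T$ | $Q^\circ$ |

For large $M$, both functions belong to $\mathcal Q$. By construction,
$$\int\{(Q')^a-Q^a\}P=0\qquad(1\le a\le A,\ P\in\mathbb P_J).\tag{S13}$$
We compare $Q_1=Q$ with $Q_1=Q'$. In both cases we take $Q_2=1/T$ on $(-\infty,z_*)$ and $Q_2=Q^\circ$ elsewhere.

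### S4.3 Indistinguishability and separation

Let $k(z,y)$ be the density of the scores. For real $y$ and complex $|z|\le2R$, we have $|k(z,y)|\le C\phi(y)e^{CL}$. Choose $C_1$ so large that the Taylor polynomial of degree $J$ approximates $k(\cdot,y)$ on $[-R,1]$ within $M^{-3}\phi(y)$. By (S13),
$$\int\Big|\int k(z,y)\{Q'(z)^a-Q(z)^a\}\,dz\Big|\,dy\le(R+1)M^{-3}\qquad(a\le A).$$
The Poisson law has the expansion
$$\operatorname{Poi}(\lambda)=\sum_{a\ge0}\frac{\lambda^a}{a!}(\delta_1-\delta_0)^{*a},\tag{S14}$$
where $\delta_0,\delta_1$ are point masses. The convolution power has total variation at most $2^a$. Wherever $Q\ne Q'$, both are at most $3T^{-1/2}$, so the terms with $a>A$ contribute $O(T^{-A/4})=O(M^{-2})$.

The two laws of $(N_1,Z_2)$ therefore differ by $O(M^{-2})$ in total variation. The conditional law of $N_2$ given these variables is the same under both hypotheses. Hence the laws of the whole data set differ by $O(1/M)$.

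It remains to compare the means of the targets. Replacing $Q$ by $Q'$ changes $e^{-\lambda_1}$ by $O(T^{-1/2})$. It changes $e^{-(1+T)\lambda_1}$ by $e^{-3}-e^{-4}+o(1)$ when $Z_1\in I_0$, and by $O(T^{-b/2})$ otherwise.

By (1), the latter exponential enters the means of $K_1^+$, $\mathcal K^+$ and $\mathcal S^+$ with the respective weights
$$1,\qquad e^{-(1+T)\lambda_2},\qquad1-e^{-(1+T)\lambda_2}.$$
Given $Z_1\in I_0$, the event $Z_2<z_*$ has probability at least $1/2$. On this event, all three weights are bounded below by a positive constant. Each of the three means therefore changes by at least $c\epsilon M$.

Since $E|U-EU|\le\sqrt M$, Le Cam's two-point argument gives a normalised risk of at least $c\epsilon-O(M^{-1/2})$. Exchanging the areas covers $K_2^+$. ∎

## S5 Proof of Proposition 4.3

Put $n=\lceil4L/\log L\rceil$. No $P\in\mathbb P_n$ approximates $e^{-(1+T)\lambda}$ within $1/4$ on $[0,1]$. Indeed, such a polynomial would satisfy $P(0)-P(2/T)>1/3$, whereas Markov's inequality bounds this difference by $5n^2/T=o(1)$.

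By duality, there are probability measures $\alpha,\alpha'$ on $[0,1]$ with the same first $n$ moments and with
$$\int e^{-(1+T)\lambda}\,d(\alpha-\alpha')\ge1/2.$$
By (S14), their Poisson mixtures differ by $O(M^{-2})$ in total variation. In particular, their integrals of $e^{-\lambda}$ differ by $O(M^{-2})$.

Let $Q_1=0$ on $(-\infty,-1]$ and $Q_1=Q^\circ$ on $[1,\infty)$. On $(-1,1)$, choose $Q_1$ nondecreasing so that the conditional law of $\lambda_1$ is either $\alpha$ or $\alpha'$. Take $Q_2$ as in Section S4.2.

Given $|Z_1|<1$, the abundance $\lambda_2$ is independent of $\lambda_1$. This is immediate for $\rho=0$, and for $\rho=\pm1$ it holds because $\lambda_2=1/T$. The two laws of the data thus differ by $O(1/M)$. The three weights in Section S4.3 again have conditional means bounded below, so the means of the targets differ by at least $cM$. Le Cam's argument and symmetry prove the first assertion.

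The second assertion follows from the same pair of hypotheses, because neither the law of the counts in area 1 nor $EK_1^+$ depends on $\rho$. ∎
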